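# Best attainable error bounds for semialgebraic feasible sets and the growth of augmented Lagrangian multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multipliers computed by the safeguarded augmented Lagrangian method are guaranteed to stay bounded precisely when the constraints satisfy the error bound condition. This condition depends on how the feasible set is written. For a closed semialgebraic set $\Omega$, we determine from its geometry alone when rewriting the constraints can restore the condition. Let $\alpha^*\in[1/2,1]$ be the supremum of the Hölder error bound exponents at a point of $\Omega$, over all descriptions of $\Omega$, in the same variables, by finitely many constraints with locally Lipschitz derivatives. We prove that $\alpha^*=1$ if and only if, near the point, $\Omega$ is prox-regular and its tangent directions can be followed with uniformly bounded acceleration. A linear error bound is then attained. We also prove that $\alpha^*>1/2$ if and only if, near the point, $\Omega$ is asymptotically polyhedral and its regular normals are proximal. Consequently, either some description yields bounded multipliers for every objective, or every description admits a run whose multipliers grow at least like a fixed power of the penalty parameter. The infimum of the worst-case growth exponents is $(1-\alpha^*)/(2-\alpha^*)$ if $\alpha^*>1/2$ or $\Omega$ is prox-regular, and it is at least $1/3$ otherwise.

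**Keywords:** Nonlinear programming, Augmented Lagrangian methods, Error bound, Constraint qualifications, Semialgebraic sets

**AMS Classification:** 90C46, 90C30, 49J53, 14P10

## 1 Introduction

Safeguarded augmented Lagrangian methods [2] are a standard tool for nonlinear programming, largely because they tolerate degenerate constraints. Andreani, Haeser, Prado and Secchin [4] identified how much degeneracy their dual sequences tolerate. For constraints with locally Lipschitz derivatives, the *error bound* (EB) condition is the weakest constraint qualification that keeps the computed multipliers bounded. Kanzow and Krüger [12] extended the boundedness result to composite objectives.

However, EB is a property of the constraint functions. Example 3.1 of [4] gives two descriptions of the same line: one produces bounded multipliers, and the other produces multipliers of order $\rho^{1/3}$, where $\rho$ is the penalty parameter. The authors of [4] therefore suggest looking for alternative descriptions that satisfy EB, and they note the lack of a geometric characterization of the condition. This raises the question studied here. *How much of the growth of the multipliers is caused by a poor choice of constraints, and how much is forced by the feasible set?*

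The case of equality constraints is understood. For twice continuously differentiable equalities, EB forces the feasible set to be a manifold [18]; see also [16]. For inequalities, conditions of constant-rank type allow a reformulation satisfying the Mangasarian–Fromovitz condition [5, 15], but they are only sufficient and refer to a given description. In the other direction, bounded multiplier representations of normal vectors imply prox-regularity; see, for instance, [1]. Bangert [8] characterized sets of positive reach, the prox-regular sets, as regular sublevel sets of semiconvex functions, which are in general nonsmooth. Hölder error bounds for polynomial systems, such as those of [14], again concern a fixed description.

We optimize over all descriptions of a closed semialgebraic set by finitely many constraints with locally Lipschitz derivatives, without auxiliary variables. Our first result (Theorem 3.1) states that EB can be achieved if and only if the set is prox-regular and has *bounded acceleration*. These two conditions bound the concave and the convex curvature of the set, while allowing corners. The theorem also establishes a gap: if EB cannot be achieved, then Hölder exponents close to one cannot be achieved either.

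At the other extreme, every closed set has a description with exponent $1/2$. Our second result (Theorem 3.2) characterizes the semialgebraic sets for which this universal exponent can be improved. They are the sets that look like convex polyhedra at all small scales and whose regular normals are proximal.

Finally, we translate both thresholds into statements about the method (Theorem 3.3 and Corollary 3.1). There are exactly three regimes. In the first, a suitable description gives bounded multipliers. In the second, worst-case growth like a power of $\rho$ is unavoidable, but the power can be made smaller than $1/3$. In the third, no description has a worst-case power smaller than $1/3$. Convex sets occur in all three regimes.

The proofs borrow several tools: the convex envelope method for $C^{1,1}$ extension of Azagra, Le Gruyer and Mudarra [7], a variant of the Steiner selection [6], Kurdyka's decomposition [13], and Whitney-type coverings [20]. The main new steps are the transport of tangent cones along arcs (Lemma 4.2), the obstruction in Lemma 4.5, and the multiscale construction in Section 5.

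**Notation** We write $\|\cdot\|$ for the Euclidean norm, $B[x,t]$ for the closed ball, and $v_+$ for the componentwise positive part of $v$. For a closed set $\Omega$, we put $d(z):=\operatorname{dist}(z,\Omega)$. The Bouligand tangent cone to $\Omega$ at $x$ is $T(x)$, and its polar, the regular normal cone, is $N(x)$. An *$m$-polyhedron* is a nonempty intersection of at most $m$ closed half-spaces.

## 2 Preliminaries

Throughout, $\Omega\subset\mathbb R^n$ is closed, $x^*\in\Omega$, and $X_\delta:=\Omega\cap B[x^*,\delta]$. A *description* of $\Omega$ is a pair of maps $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$, with locally Lipschitz derivatives, such that
$$\Omega=\{x: g(x)\le0,\ h(x)=0\}.$$
The maps need not be semialgebraic, even when $\Omega$ is. We set
$$r(x):=\big(\|g(x)_+\|^2+\|h(x)\|^2\big)^{1/2},\qquad \Phi:=r^2/2 .$$
To minimize a continuously differentiable function $f$ on $\Omega$, we use the method analyzed in [4].

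---

**Algorithm 1** Safeguarded augmented Lagrangian method.

Fix $\gamma>1$, $\xi\in(0,1)$, $\rho_1>0$, positive tolerances $\varepsilon_k\downarrow0$, and a compact box in $\mathbb R^p_+\times\mathbb R^q$. For $k=1,2,\dots$:

**Step 1** Choose $(\bar\mu^k,\bar\lambda^k)$ in the box.

**Step 2** Find $x^k$ such that the *computed multipliers* $\mu^k:=(\bar\mu^k+\rho_kg(x^k))_+$ and $\lambda^k:=\bar\lambda^k+\rho_kh(x^k)$ satisfy
$$\Big\|\nabla f(x^k)+\sum_i\mu_i^k\nabla g_i(x^k)+\sum_j\lambda_j^k\nabla h_j(x^k)\Big\|\le\varepsilon_k .$$

**Step 3** Let $V_k:=\max\{\|\min\{-g(x^k),\bar\mu^k/\rho_k\}\|,\|h(x^k)\|\}$. If $k=1$ or $V_k\le\xi V_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise, choose $\rho_{k+1}\ge\gamma\rho_k$.

---

A *run* is any sequence obeying these rules, for some choice of the parameters.

**Definition 2.1.** *A description has* exponent $\alpha\in(0,1]$ *at $x^*$ if $d(z)\le\kappa\,r(z)^\alpha$ for some $\kappa$ and all $z$ near $x^*$. The case $\alpha=1$ is EB. It has* growth exponent $\beta\ge0$ *at $x^*$ if $\|(\mu^k,\lambda^k)\|=O(\rho_k^\beta)$ for every $f$, every run, and every subsequence of $\{x^k\}$ converging to $x^*$. We denote by $\alpha^*$ the supremum of the exponents, and by $\beta^*$ the infimum of the growth exponents, over all descriptions of $\Omega$.*

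Replacing $h=0$ by $\pm h\le0$ does not change $r$. Hence we may assume that $q=0$ when discussing exponents.

Call a function *valid* if it has a locally Lipschitz gradient and is nonpositive on $\Omega$. The regularized distance $\Delta$ of [20, Chapter VI, Theorem 2] is comparable to $d$ and smooth off $\Omega$, with derivatives of order $j$ bounded by $C_jd^{1-j}$. Thus $\Delta^2$ is valid, and $\Delta^2\le0$ is a description with exponent $1/2$. In particular, $\alpha^*\ge1/2$ for every closed set.

To attain an exponent $\alpha$, it suffices to find finitely many valid functions whose maximum is at least a positive multiple of $d^{1/\alpha}$ near $x^*$. Appending $\Delta^2\le0$ then gives a description.

The following conditions involve only the set $\Omega$.

**Definition 2.2.** *We consider the following properties of $\Omega$ at $x^*$, each required to hold for some $\delta>0$.*

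- **(PR)** Prox-regularity: *there is $L>0$ such that $\langle v,y-x\rangle\le L\|v\|\|y-x\|^2$ for all $x\in X_\delta$, $v\in N(x)$ and $y\in\Omega$.*
- **(BA)** Bounded acceleration: *there is $L>0$ such that $\limsup_{t\downarrow0}d(x+tw)/t^2\le L\|w\|^2$ for all $x\in X_\delta$ and $w\in T(x)$.*
- **(PN)** Proximal normals: *for each $x\in X_\delta$ and $v\in N(x)$, there is $L$, which may depend on $x$ and $v$, such that $\langle v,y-x\rangle\le L\|y-x\|^2$ for all $y\in\Omega$.*
- **(AP)** Asymptotic polyhedrality: *there is $m$ such that*
$$e(t):=\sup_{x\in X_\delta}\ \inf_{P}\ \sup_{z\in B[x,t]}\frac{|d(z)-\operatorname{dist}(z,P)|}{t}\longrightarrow0\quad\text{as }t\downarrow0,$$
*where $P$ ranges over the $m$-polyhedra.*

In (PR) and (PN), only points $y$ near $x$ matter, since $\langle v,y-x\rangle\le\|v\|\|y-x\|^2/\delta'$ when $\|y-x\|\ge\delta'$. Under (PR), limits of regular normals are regular normals near $x^*$. Hence, after decreasing $\delta$, the cone $T(x)$ is convex and polar to $N(x)$ for $x\in X_\delta$ [19, Chapter 6]. Moreover, $d^2$ has a Lipschitz gradient near $x^*$, with $\|\nabla d^2\|=2d$ [17].

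We use the following standard facts on semialgebraic sets; see [9, 10].

- **(S1)** Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S2)** Near $0^+$, a semialgebraic function of one variable is continuous, and it either vanishes or equals $ct^\omega(1+o(1))$ with $c\neq0$ and $\omega\in\mathbb Q$. In a semialgebraic family of such functions, the denominators of $\omega$ are bounded.
- **(S3)** Outside a closed semialgebraic subset of smaller dimension, a semialgebraic set is a $C^1$ manifold on which a given semialgebraic map is $C^1$.
- **(S4)** If $Z'\subset Z$ are compact semialgebraic sets and $\Lambda$ is continuous and semialgebraic on $Z\setminus Z'$, then $\Lambda\le\min\{1/2,\operatorname{dist}(\cdot,Z')\}^{-K}$ for some integer $K\ge1$ [9, Proposition 2.6.4]. Here $\operatorname{dist}(\cdot,\emptyset)=\infty$.
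- **(S5)** Let $X$ be bounded and semialgebraic, and let $D:X\times\mathbb R^n\to\mathbb R$ be semialgebraic, locally bounded, and continuous in its second argument. Then $X$ has a finite partition into sets $S$ such that $D$ is continuous on $S\times\mathbb R^n$ [10, Chapter 6, §2]. The partition can be refined so that, for some $M$, any $x,x'\in S$ are joined within $S$ by a piecewise $C^2$ arc of length at most $M\|x-x'\|$ [13].

For every closed set, $\liminf_{t\downarrow0}d(x+tu)/t=\operatorname{dist}(u,T(x))$ at each $x\in\Omega$. For semialgebraic $\Omega$, (S2) and the Lipschitz continuity of $d$ give
$$d(x+tu)/t\longrightarrow\operatorname{dist}(u,T(x))\quad\text{as }t\downarrow0,\text{ uniformly for }\|u\|\le1. \tag{1}$$

## 3 Growth of computed multipliers under the best description

We begin with the two geometric characterizations. Their proofs are given in Sections 4 and 5.

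**Theorem 3.1.** *Let $\Omega$ be closed and semialgebraic. The following are equivalent:*

*(a) some description of $\Omega$ satisfies EB at $x^*$;*

*(b) $\alpha^*=1$;*

*(c) (PR) and (BA) hold at $x^*$.*

**Theorem 3.2.** *Let $\Omega$ be closed and semialgebraic. Then $\alpha^*>1/2$ if and only if (AP) and (PN) hold at $x^*$.*

The link with Algorithm 1 is a Hölder version of [4, Theorems 3.1 and 3.3]. Write $b(\alpha):=(1-\alpha)/(2-\alpha)$. This function is decreasing, with $b(1/2)=1/3$ and $b(1)=0$.

**Proposition 3.1.** *Fix a description and $\alpha\in(0,1]$.*

*(a) If $\|\nabla\Phi\|\ge c\,r^{2-\alpha}$ near $x^*$ for some $c>0$, then the description has growth exponent $b(\alpha)$. This inequality holds whenever $\alpha>1/2$ and the description has exponent $\alpha$.*

*(b) If the description does not have exponent $\alpha$, then for $f(x)=\|x-x^*\|^2/2$ there is a run with $x^k\to x^*$, $\rho_k\to\infty$ and $\|(\mu^k,\lambda^k)\|=\rho_k^{b(\alpha)}$.*

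*Proof.* (a) The difference $(\mu^k,\lambda^k)-\rho_k(g(x^k)_+,h(x^k))$ is bounded because of the safeguards. By Step 2, $\rho_k\|\nabla\Phi(x^k)\|$ is therefore bounded along subsequences converging to $x^*$. Thus $r(x^k)=O(\rho_k^{-1/(2-\alpha)})$, and the multipliers are $O(1+\rho_kr(x^k))=O(\rho_k^{b(\alpha)})$.

For the second assertion, we argue as in [4, Lemma 4.2], with $q=0$. Let $z\notin\Omega$ be near $x^*$, and let $x$ be a nearest point of $\Omega$. Since $g(x)\le0$, Taylor's formula gives $g_i(z)\le\langle\nabla g_i(z),z-x\rangle+O(d(z)^2)$. Multiplying by $g_i(z)_+$ and summing, we get
$$r(z)^2\le\|\nabla\Phi(z)\|\,d(z)+O\big(r(z)d(z)^2\big).$$
As $\alpha>1/2$, we have $d^2=o(r)$. Hence $\|\nabla\Phi\|\ge r^2/(2d)\ge r^{2-\alpha}/(2\kappa)$ near $x^*$.

(b) There are infeasible points $y^j\to x^*$ with $d(y^j)>j\,r(y^j)^\alpha$. Ekeland's principle [11], applied to $r^\alpha$, gives $z^j\in B[y^j,d(y^j)/2]$ minimizing $r^\alpha+(2/j)\|\cdot-z^j\|$. These points are infeasible and converge to $x^*$, and
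$$\alpha\,r(z^j)^{\alpha-2}\|\nabla\Phi(z^j)\|\le2/j .$$
Put $\varrho_j:=r(z^j)^{\alpha-2}$. Then $\varrho_j\to\infty$ and $\nabla f(z^j)+\varrho_j\nabla\Phi(z^j)\to0$.

We turn this sequence into a run by repeating terms, as in [3]. Take all safeguarded estimates equal to zero, and let $W_j:=\max\{\|g(z^j)_+\|,\|h(z^j)\|\}>0$. Pass to a subsequence such that $W_{j+1}\le\xi W_j$, $\varrho_{j+1}\ge\gamma\varrho_j$, and $\|\nabla f(z^j)+\varrho_j\nabla\Phi(z^j)\|\le\varepsilon_{2j}$. Set $x^{2j-1}=x^{2j}=z^j$ and $\rho_{2j-1}=\rho_{2j}=\varrho_j$. The test in Step 3 succeeds for odd $k$ and fails for even $k$, so this is a run. Its multipliers have norm $\varrho_jr(z^j)=\varrho_j^{b(\alpha)}$. □

**Theorem 3.3.** *For every closed set, $\beta^*\ge b(\alpha^*)$. Equality holds if $\alpha^*>1/2$ or if (PR) holds at $x^*$.*

*Proof.* The inequality is trivial if $\alpha^*=1$. Otherwise, apply Proposition 3.1(b) to any description and let $\alpha\downarrow\alpha^*$. If $\alpha^*>1/2$, Proposition 3.1(a) gives equality.

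It remains to treat $\alpha^*=1/2$ under (PR). Let $\chi$ be a smooth cutoff, with $0\le\chi\le1$, that equals one near $x^*$ and has small support. Use the single constraint $\chi d^2+(1-\chi)\Delta^2\le0$. Near $x^*$ we have $r=d^2$ and $\|\nabla\Phi\|=2r^{3/2}$. Proposition 3.1(a) gives $\beta^*\le1/3$. □

**Corollary 3.1.** *Let $\Omega$ be closed and semialgebraic. Exactly one of the following occurs at $x^*$.*

1. *(PR) and (BA) hold. Then some description has bounded computed multipliers, for every objective and every run, along all subsequences converging to $x^*$.*
2. *(AP) and (PN) hold, but (PR) or (BA) fails. Then $0<\beta^*<1/3$.*
3. *(AP) or (PN) fails. Then $\beta^*\ge1/3$, with equality if (PR) holds.*

*In cases 2 and 3, for each $\beta<b(\alpha^*)$, every description admits a run with $x^k\to x^*$, $\rho_k\to\infty$ and $\|(\mu^k,\lambda^k)\|\ge\rho_k^\beta$ for all large $k$.*

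*Proof.* By Theorems 3.1 and 3.2, the cases correspond to $\alpha^*=1$, $\alpha^*\in(1/2,1)$ and $\alpha^*=1/2$. Now apply Proposition 3.1 and Theorem 3.3. □

Polyhedra belong to the first case. The next examples illustrate the other two.

**Example 3.1.** *Let $\Omega=\{x\in\mathbb R^2:x_2\ge|x_1|^s\}$, with $s\in(1,2)$ rational, and $x^*=0$. We claim that*
$$\alpha^*=\frac{s}{s+1},\qquad\beta^*=\frac1{s+2}.$$

*Consider any description and the points $z_t=(t,t^s/2)$, for which $d(z_t)$ is of order $t^s$. A constraint active at $0$ has gradient $(0,-c)$ there, with $c\ge0$. If $c>0$, then $g_i(z_t)=-ct^s/2+O(t^2)<0$ for small $t$. If $c=0$, its gradient is $O(t)$ between $z_t$ and $(t,t^s)\in\Omega$, so $g_i(z_t)_+=O(t^{s+1})$. Hence $\alpha^*\le s/(s+1)$.*

*Conversely, let $w\ge0$ be positively homogeneous of degree one and smooth off the origin, with $w=|x_1|$ for $|x_2|\le|x_1|$ and $w=0$ for $|x_2|\ge2|x_1|$. Put $E:=|x_1|^s-x_2$. The functions $-x_2$ and $Ew$ are valid, and $d\le E$ off $\Omega$. Consider an infeasible point near $0$. If $x_2<-|x_1|^s$, then $-x_2\ge E/2$. Otherwise, $Ew=E|x_1|\ge2^{-1/s}E^{1+1/s}$. This proves the claim, by Theorem 3.3.*

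**Example 3.2.** *Under (AP), every limit of rescaled sets $(\Omega-x^k)/t_k$, with $x^k\in X_\delta$ and $t_k\downarrow0$, coincides with a convex polyhedron inside the open unit ball; see Lemma 5.1. Thus the second-order cone in $\mathbb R^3$ and the complementarity set $\{x\in\mathbb R^2_+:x_1x_2=0\}$ belong to case 3 at the origin.*

*Tangent cones do not always reveal this obstruction. The convex set*
$$\Omega=\Big\{x\in\mathbb R^3:x_3\ge\sqrt{x_1^2+x_2^4}\Big\}$$
*has a polyhedral tangent cone at every point. However, rescaling it by $t^{-2}$ around $(0,t,t^2)$ gives the limit $\{u:u_3+1\ge\sqrt{u_1^2+1}\}$. Therefore $\alpha^*=1/2$ and $\beta^*=1/3$ at the origin.*

## 4 Characterizing the sets that admit the error bound condition

We now prove Theorem 3.1. The implication (a)⇒(b) is immediate.

### 4.1 From curvature bounds to constraints

The first lemma turns a Lipschitz field of normals into a valid function. We use the following result [7, Theorem 2.3]. If $F:\mathbb R^n\to\mathbb R$ has an affine minorant and satisfies $F(z+w)+F(z-w)-2F(z)\le M\|w\|^2$ for all $z,w$, then its convex envelope has an $M$-Lipschitz gradient.

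**Lemma 4.1.** *Let $\emptyset\ne E\subset\Omega$, and let $a:E\to\mathbb R^n$ be $\Lambda$-Lipschitz. Suppose that, for some $L>0$, we have $\langle a(x),y-x\rangle\le L\|y-x\|^2$ for all $x\in E$ and $y\in\Omega$. Put $c:=2L+3\Lambda$. Then there is a valid function $G$ such that*
$$G(z)\ge\langle a(x),z-x\rangle-c\|z-x\|^2\qquad\text{for all }x\in E,\ z\in\mathbb R^n .$$

*Proof.* Extending $a$ by continuity, we may assume that $E$ is closed. For $y\in\Omega$, let $\pi(y)$ be a nearest point of $E$, and define
$$U(z):=\inf_{y\in\Omega}\big\{\langle a(\pi(y)),z-y\rangle+c\|z-y\|^2\big\}.$$
Clearly $U\le0$ on $\Omega$. Take $x\in E$ and $y\in\Omega$, and put $S:=\|z-x\|^2+\|z-y\|^2$. Since $\|x-\pi(y)\|\le2\|x-y\|$ and $\|x-y\|^2\le2S$,
$$\begin{aligned}
\langle a(x),z-x\rangle-\langle a(\pi(y)),z-y\rangle
&=\langle a(x),y-x\rangle+\langle a(x)-a(\pi(y)),z-y\rangle\\
&\le2LS+2\sqrt2\,\Lambda S\le cS .
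\end{aligned}$$
Thus $U(z)\ge Q_x(z):=\langle a(x),z-x\rangle-c\|z-x\|^2$.

The function $F:=U+c\|\cdot\|^2$ has the affine minorants $Q_x+c\|\cdot\|^2$. It is an infimum of quadratics with Hessian $4cI$, so it satisfies the hypothesis above with $M=4c$. Let $G$ be its convex envelope minus $c\|\cdot\|^2$. Then $G$ has a Lipschitz gradient, and $Q_x\le G\le U$. □

Next we show that the two curvature bounds limit how fast the tangent cone can turn. Write $D_x(u):=\operatorname{dist}(u,T(x))$. Under (PR), this is the support function of $N(x)\cap B[0,1]$.

**Lemma 4.2.** *Let $\Omega$ be semialgebraic and satisfy (PR) and (BA) on $X_\delta$, with constant $L$. Then there are a finite partition of $X_\delta$ and a constant $\Lambda$ such that*
$$|D_x(u)-D_{x'}(u)|\le\Lambda\|u\|\|x-x'\|$$
*for all $u$, whenever $x$ and $x'$ belong to the same piece.*

*Proof.* Let $\zeta$ be a $C^2$ arc in $X_\delta$, parametrized by arc length on an open interval containing $0$. Put $x:=\zeta(0)$, and let $u\in T(x)$ with $\|u\|\le1$. We claim that
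$$D_{\zeta(t)}(u)\le6L|t|+o(|t|). \tag{2}$$
Reversing the arc if necessary, assume $t>0$. Since $T(x)$ is a convex cone, it contains $\zeta'(0)+u$. By (BA), there are points
$$y_t=x+t\zeta'(0)+tu+R_t\in\Omega,\qquad\|R_t\|\le4Lt^2+o(t^2).$$
Let $v\in N(\zeta(t))$ with $\|v\|\le1$. We have $\|y_t-\zeta(t)\|\le t+O(t^2)$ and $\|x-\zeta(t)\|\le t$. Applying (PR) at $\zeta(t)$ to both $y_t$ and $x$, and adding, gives
$$\langle v,\,y_t+x-2\zeta(t)\rangle\le2Lt^2+o(t^2).$$
Taylor's formula yields $2x+t\zeta'(0)-2\zeta(t)=-t\zeta'(t)+o(t^2)$. Moreover, $\langle v,\zeta'(t)\rangle=0$, because $\pm\zeta'(t)\in T(\zeta(t))$. The term containing $\zeta'(t)$ therefore drops out, and
$$t\langle v,u\rangle\le6Lt^2+o(t^2),$$
uniformly in $v$. Taking the supremum over $v$ proves (2).

Now let $\|u\|\le1$ be arbitrary. Applying (2) to the projection of $u$ onto $T(x)$, we obtain
$$D_{\zeta(t)}(u)\le D_{\zeta(0)}(u)+6L|t|+o(|t|).$$
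The same estimate holds at every parameter value.

Take the partition given by (S5) for the map $(x,u)\mapsto D_x(u)$. Along an arc within one piece, $t\mapsto D_{\zeta(t)}(u)$ is continuous. The estimate bounds its upper Dini derivatives by $6L$ in both directions, except at the finitely many break points. Hence this function is $6L$-Lipschitz. The lemma follows with $\Lambda=6LM$, by homogeneity in $u$. □

**Lemma 4.3.** *If $\Omega$ is semialgebraic and satisfies (PR) and (BA) at $x^*$, then some description satisfies EB at $x^*$.*

*Proof.* Let $\mathcal V$ be a finite $1/8$-net of the unit sphere, and let $\varphi$ be a smooth probability density supported in $B[0,1/8]$. For $v\in\mathcal V$ and $x\in X_\delta$, define the Steiner-type average
$$a_v(x):=\int\nabla D_x(u)\,\varphi(u-v)\,du=-\int D_x(u)\,\nabla\varphi(u-v)\,du .$$
The first expression shows that $a_v(x)\in N(x)\cap B[0,1]$. The second shows that $a_v$ is Lipschitz on each piece from Lemma 4.2. By (PR), Lemma 4.1 applies to each piece and each $v$. This gives finitely many valid functions.

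Let $z\notin\Omega$ be close to $x^*$, and let $x\in X_\delta$ be a nearest point. Then $\nu:=(z-x)/d(z)$ is a unit vector in $N(x)$, so $D_x(\nu)=1$. Choose $v\in\mathcal V$ with $\|\nu-v\|\le1/8$. For almost every $u\in B[v,1/8]$, the homogeneity of $D_x$ gives
$$\langle\nabla D_x(u),\nu\rangle\ge\langle\nabla D_x(u),u\rangle-\tfrac14=D_x(u)-\tfrac14\ge D_x(\nu)-\tfrac12=\tfrac12 .$$
Hence $\langle a_v(x),\nu\rangle\ge1/2$. One of our functions is therefore at least $d(z)/2-c\,d(z)^2$ at $z$. This is at least $d(z)/4$ when $z$ is close enough to $x^*$. □

### 4.2 The obstruction to exponents close to one

Linearizing the constraints gives a restriction that applies to every description.

**Lemma 4.4.** *Suppose that a description with $p$ inequalities has exponent $\alpha$ at $x^*$. Then there are $C,\delta>0$ with the following property. For every $x\in X_\delta$ and $t\in(0,\delta]$, some $p$-polyhedron $P$ satisfies*
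$$\operatorname{dist}(z,P)\le d(z)\le\operatorname{dist}(z,P)+Ct^{2\alpha}\qquad\text{for all }z\in B[x,t].$$

*Proof.* Let $M$ be a Lipschitz constant of the gradients near $x^*$, and put
$$P:=\{z:g_i(x)+\langle\nabla g_i(x),z-x\rangle\le2Mt^2\ \text{ for all }i\}.$$
By Taylor's formula, $\Omega\cap B[x,2t]\subset P$, and $g_i\le4Mt^2$ on $P\cap B[x,2t]$. The error bound then gives $d\le Ct^{2\alpha}$ on $P\cap B[x,2t]$. Since $x\in\Omega\cap P$, the points of $\Omega$ and of $P$ nearest to any $z\in B[x,t]$ lie in $B[x,2t]$. Both inequalities follow. □

**Lemma 4.5.** *If $\Omega$ is semialgebraic and (PR) or (BA) fails at $x^*$, then $\alpha^*<1$.*

*Proof.* *Failure of (PR).* We first recall why (PR) follows from the midpoint estimate
$$d\big((x+y)/2\big)\le L\|x-y\|^2\qquad(x,y\in X_\delta). \tag{3}$$
Let $x\in X_{\delta/2}$ and $y_0\in\Omega$, with $l:=\|y_0-x\|\le\min\{\delta/2,1/(6L)\}$. Let $y_{k+1}$ be a point of $\Omega$ nearest to $(x+y_k)/2$. By induction, $\|y_k-x\|\le(2/3)^kl$. The vectors $w_k:=2^k(y_k-x)$ then satisfy $\|w_{k+1}-w_k\|\le2Ll^2(8/9)^k$. They converge to a vector of $T(x)$ within distance $18Ll^2$ of $y_0-x$. This gives (PR).

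Thus, if (PR) fails, so does (3), for all $L$ and $\delta$. By (S1), there are semialgebraic curves $x(s),y(s)\in X_s$ such that
$$d\big((x(s)+y(s))/2\big)>\tau(s)^2/s,\qquad\tau(s):=\|x(s)-y(s)\|>0 .$$
By (S2), there is $K\geq1$ with $\tau(s)\ge s^K$ for small $s$. The distance from the midpoint to $\Omega$ therefore exceeds $\tau^{2-1/K}$.

For a description with exponent $\alpha$, apply Lemma 4.4 at $x(s)$ with $t=\tau$. The polyhedron contains both endpoints, and hence the midpoint. The same distance is thus at most $C\tau^{2\alpha}$. Letting $s\downarrow0$ gives $2\alpha\le2-1/K$. The number $K$ does not depend on the description, so $\alpha^*<1$.

*Failure of (BA).* By (S1), there are semialgebraic curves $x(s)\in X_s$ and $w(s)\in T(x(s))$, with $\|w(s)\|=1$, such that $\psi_s(t):=d(x(s)+tw(s))$ satisfies $\limsup_{t\downarrow0}\psi_s(t)/t^2>1/s$. By (1) and (S2),
$$\psi_s(t)=c(s)\,t^{\omega(s)}(1+o(1))\quad\text{as }t\downarrow0,\qquad\omega(s)\in(1,2]\cap\mathbb Q .$$
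The function $2^{-\omega(s)}=\lim_{t\downarrow0}\psi_s(t/2)/\psi_s(t)$ is semialgebraic and takes countably many values. Hence $\omega(s)$ equals a constant $\omega$ for small $s$.

We may therefore choose a semialgebraic function $\tau(s)\in(0,s]$ such that
$$\psi_s(\tau)\ge\frac{\tau^2}{s},\qquad\Big|\frac{\psi_s(u\tau)}{\psi_s(\tau)}-u^\omega\Big|\le s\quad\text{for all }u\in[0,1].$$
As before, $\psi_s(\tau)\ge\tau^{2-1/K}$ for some $K\geq1$ and all small $s$.

Suppose that a description has exponent $\alpha$ with $2\alpha>2-1/K$. Let $P_s$ be given by Lemma 4.4 at $x(s)$ with $t=\tau(s)$. Since $\tau^{2\alpha}=o(\psi_s(\tau))$, the functions
$$F_s(u):=\frac{\operatorname{dist}(x(s)+u\tau w(s),P_s)^2}{\psi_s(\tau)^2}$$
converge to $u^{2\omega}$ uniformly on $[0,1]$.

For each face of $P_s$, the points whose projection lies in the relative interior of that face form a convex set. On this set, $\operatorname{dist}(\cdot,P_s)^2$ is a polynomial of degree at most two. There are at most $2^p$ faces, so $F_s$ is such a polynomial on an interval of length at least $2^{-p}$. Along a sequence $s\downarrow0$, these intervals contain a fixed nondegenerate interval. There, $u^{2\omega}$ is a uniform limit of polynomials of degree at most two. This is impossible, because $2\omega>2$. Hence $\alpha^*\le1-1/(2K)$. □

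Lemma 4.3 proves (c)⇒(a), and Lemma 4.5 proves (b)⇒(c). This completes the proof of Theorem 3.1.

## 5 Error bounds beyond the exponent one-half

We turn to Theorem 3.2, starting with necessity. Suppose that a description has exponent $\alpha>1/2$ at $x^*$. Lemma 4.4 gives $e(t)=O(t^{2\alpha-1})$, which is (AP).

To obtain (PN), let $x\in\Omega$ be near $x^*$, and let $w$ satisfy $\langle\nabla g_i(x),w\rangle\le0$ for all active indices $i$. Then $r(x+tw)=O(t^2)$. Hence $d(x+tw)=O(t^{2\alpha})=o(t)$, and $w\in T(x)$. By Farkas' lemma, every $v\in N(x)$ is a nonnegative combination of active gradients. Each active gradient satisfies $\langle\nabla g_i(x),y-x\rangle\le O(\|y-x\|^2)$ for $y\in\Omega$ near $x$. This proves (PN).

For the rest of the section, $\Omega$ is semialgebraic and satisfies (AP) and (PN) on $X:=X_\delta$. We construct two kinds of valid functions. The first kind detects infeasibility at a prescribed scale. The second does so at all sufficiently small scales near a given semialgebraic subset. We then show that finitely many of them cover all scales.

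### 5.1 Constraints at a prescribed scale

**Lemma 5.1.** *There are $\bar m\in\mathbb N$ and $\theta,t_0\in(0,1]$ with the following property. For each $x\in X$ and $t\in(0,t_0]$, there are affine functions $\ell_1,\dots,\ell_{\bar m}$ such that*
$$\|\nabla\ell_i\|\le\sqrt n,\qquad|\ell_i(x)|\le\sqrt n\,t,\qquad\ell_i\le0\ \text{ on }\Omega\cap B[x,t],$$
$$d(z)\le\max_i\ell_i(z)+t^{1+\theta}\quad\text{for all }z\in B[x,t].$$

*Proof.* The function $e$ is semialgebraic and tends to zero. By (S2), for suitable $\theta$ and $t_0$, there is an $m$-polyhedron $P$ such that
$$|d-\operatorname{dist}(\cdot,P)|\le\epsilon:=t^{1+\theta}/(1+\sqrt n)\quad\text{on }B[x,t].$$
For each face $F$ of $P$, let $N_F$ be the normal cone to $P$ at the relative interior points of $F$, and fix $y_F\in F$. Consider the zero function and the functions $\langle v,\cdot-y_F\rangle$, where $v$ is a vertex of $N_F\cap[-1,1]^n$. Their number is bounded in terms of $m$ and $n$.

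Each of these functions is nonpositive on $P$, and hence is at most $\sqrt n\operatorname{dist}(\cdot,P)$. Their maximum is at least $\operatorname{dist}(\cdot,P)$. Indeed, let $z\notin P$ have its projection $y$ in the relative interior of $F$. Then $(z-y)/\|z-y\|$ is a convex combination of the vertices of $N_F\cap[-1,1]^n$, and each vertex is orthogonal to $y-y_F$.

Now subtract $\sqrt n\,\epsilon$ from each function, and replace by zero those that are then negative throughout $B[x,t]$. The resulting functions have the required properties. □

**Lemma 5.2.** *Let $\tau:X\to[0,t_0]$ be Lipschitz with constant $1/10$. There are finitely many valid functions whose maximum $G$ satisfies*
$$G(z)\ge\tfrac12\tau(x)\big(d(z)-4\tau(x)^{1+\theta}\big)$$
*whenever $x\in X$, $\tau(x)>0$ and $\|z-x\|\le\tau(x)/10$.*

*Proof.* Choose a maximal family of points $x_l\in X$, with $\tau_l:=\tau(x_l)>0$, such that the balls $B[x_l,\tau_l/20]$ are disjoint. This family is countable.

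If two of the balls $B_l:=B[x_l,\tau_l]$ meet, the ratio of their radii is at most $11/9$. By a volume comparison, each $B_l$ meets a number of others that is bounded in terms of $n$. We can therefore split the indices into finitely many classes such that the balls in each class are disjoint.

Let $\ell_{l,i}$ be given by Lemma 5.1 for $(x_l,\tau_l)$. Let $\chi$ be smooth, with $0\le\chi\le1$, supported in the open unit ball and equal to one on $B[0,1/2]$. For each class $J$ and each $i$, define
$$G_{J,i}(z):=\sum_{l\in J}\tau_l\,\chi\Big(\frac{z-x_l}{\tau_l}\Big)\,\ell_{l,i}(z).$$
Since $|\ell_{l,i}|\le2\sqrt n\,\tau_l$ on $B_l$, the summands are uniformly bounded together with their first and second derivatives. Their supports are disjoint, so the same bounds hold for all partial sums. Thus $G_{J,i}$ has a Lipschitz gradient. It is nonpositive on $\Omega$, and hence valid. We also include the zero function.

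Let $x$ and $z$ be as in the statement. By maximality, $\|x-x_l\|\le(\tau(x)+\tau_l)/20$ for some $l$. It follows that $\tau(x)/2\le\tau_l\le2\tau(x)$ and $\|z-x_l\|\le\tau_l/2$. Therefore
$$G(z)\ge\tau_l\big(d(z)-\tau_l^{1+\theta}\big).$$
Together with $G\ge0$, this proves the lemma. □

### 5.2 Constraints along a semialgebraic subset

**Lemma 5.3.** *Let $Z\subset X$ be nonempty, compact and semialgebraic. There are a compact semialgebraic set $Z'\subset Z$ of smaller dimension, possibly empty, constants $K,C\ge1$ and $\theta'\in(0,1]$, and finitely many valid functions with the following property. If $G$ is their maximum and $\sigma:=\min\{1/2,\operatorname{dist}(\cdot,Z')\}$, then*
$$G(z)\ge\sigma(x)^Kd(z)-C\|z-x\|^{1+\theta'}\qquad\text{for all }x\in Z\setminus Z',\ z\in B[x,1].$$

*Proof.* We first show that, for each $x\in Z$, there are $v_1,\dots,v_{\bar m}\in N(x)\cap B[0,\sqrt n]$ such that
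$$\operatorname{dist}(u,T(x))\le\max_i\langle v_i,u\rangle\qquad\text{for all }u. \tag{4}$$
Apply Lemma 5.1 along a sequence $t\downarrow0$. After passing to a subsequence, the functions $u\mapsto\ell_i(x+tu)/t$ converge to affine functions $c_i+\langle v_i,u\rangle$, with $c_i\le0$. By (1), on the open unit ball these limits are nonpositive on $T(x)$, and their maximum is at least $\operatorname{dist}(u,T(x))$.

The limits with $c_i<0$ are negative near the origin, and we replace the corresponding $v_i$ by zero. The remaining $v_i$ belong to $N(x)$. Now (4) holds near the origin, and everywhere by homogeneity. By (S1), we may choose the $v_i$ as semialgebraic functions of $x$.

By (1) and (4), for each $x\in Z$,
$$\sup_{z\in B[x,t]}\Big(d(z)-\max_i\langle v_i(x),z-x\rangle\Big)_+=o(t).$$
These functions of $t$ form a semialgebraic family. By (S2), there is a rational $\theta'\in(0,1]$, independent of $x$, such that each of them is $O(t^{1+\theta'})$.

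Let $\Lambda(x)\in[1,\infty]$ be the least constant such that, for all $i$, $x'\in Z$, $y\in\Omega$ and $z\in B[x,1]$,
$$\begin{aligned}
\|v_i(x)-v_i(x')\|&\le\Lambda(x)\|x-x'\|,\\
\langle v_i(x),y-x\rangle&\le\Lambda(x)\|y-x\|^2,\\
d(z)&\le\max_j\langle v_j(x),z-x\rangle+\Lambda(x)\|z-x\|^{1+\theta'} .
\end{aligned}\tag{5}$$
The second and third inequalities hold with a finite constant at every $x\in Z$, by (PN) and by the choice of $\theta'$. The first holds with a finite constant outside a subset of smaller dimension, by (S3) and the boundedness of the $v_i$.

The function $\Lambda$ is semialgebraic where it is finite. By (S3) again, it is finite and continuous outside a compact semialgebraic set $Z'\subset Z$ of smaller dimension. By (S4), $\Lambda\le\sigma^{-K}$ on $Z\setminus Z'$.

Define $a_i(x):=\sigma(x)^Kv_i(x)$ on $Z$. This field vanishes on $Z'$. For $x\in Z\setminus Z'$ and $x'\in Z$, (5) gives
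$$\begin{aligned}
\|a_i(x)-a_i(x')\|&\le\sigma(x)^K\|v_i(x)-v_i(x')\|+\sqrt n\,|\sigma(x)^K-\sigma(x')^K|\\
&\le(1+\sqrt nK)\|x-x'\| .
\end{aligned}$$
Also, $\langle a_i(x),y-x\rangle\le\|y-x\|^2$ for all $x\in Z$ and $y\in\Omega$. Lemma 4.1 provides valid functions whose maximum satisfies
$$G(z)\ge\sigma(x)^K\max_i\langle v_i(x),z-x\rangle-c\|z-x\|^2 .$$
The last inequality in (5) now gives the result, with $C=1+c$. □

### 5.3 Covering all scales

*Proof of sufficiency in Theorem 3.2.* Starting from $Z_0:=X$, apply Lemma 5.3 repeatedly to define $Z_{j+1}:=Z_j'$. The dimensions decrease, so we reach the empty set after finitely many steps. Put
$$\sigma_j:=\min\{1/2,\operatorname{dist}(\cdot,Z_{j+1})\}.$$
Increasing $K$ and $C$, or decreasing $\theta$ and $\theta'$, only weakens the estimates in Lemmas 5.2 and 5.3. We may thus use the same $K$, $C$ and $\theta=\theta'$ in all of them. Fix $\eta$ with
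$$0<\eta<\frac{\theta}{2+2\theta}.$$
Then
$$\eta<\tfrac14,\qquad(1-\eta)(1+\theta)>1+\eta,\qquad(1-2\eta)(1+\theta)>1. \tag{6}$$

Let $A$ be the finite set of numbers $1+k\eta$, $k=0,1,\dots$, that do not exceed $K/\eta$. Choose $c_0>0$ so small that each function $\tau_{j,a}:=c_0\sigma_j^{\,a}$, with $a\in A$, satisfies the hypotheses of Lemma 5.2. Collect the valid functions given by Lemma 5.3 for the nonempty sets $Z_j$ and by Lemma 5.2 for the functions $\tau_{j,a}$. Let $G$ be the maximum of this finite collection. We claim that, for some $c>0$,
$$G(z)\ge c\,d(z)^{2-\eta}\qquad\text{for all }z\notin\Omega\text{ near }x^*. \tag{7}$$

Write $d=d(z)$, which is small, and let $\bar x\in X$ be a point of $\Omega$ nearest to $z$. Put $t:=d^{1-\eta}$. Let $j$ be the largest index with $\operatorname{dist}(z,Z_j)\le t$; it exists because $d\le t$. Then $s:=\sigma_j(z)>t$. There are two cases.

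*Case 1: $s\ge d^{\eta/K}$.* Choose $x\in Z_j$ with $\|z-x\|\le t$. Since $\eta/K<1-\eta$, we have $\sigma_j(x)\ge s-t\ge s/2$ for small $d$. Lemma 5.3 gives
$$G(z)\ge2^{-K}d^{1+\eta}-Cd^{(1-\eta)(1+\theta)}.$$
By (6), this is at least $2^{-K-1}d^{1+\eta}$ for small $d$. Since $1+\eta<2-\eta$, (7) follows.

*Case 2: $s<d^{\eta/K}$.* Write $s=d^{\,\omega}$, where $\eta/K<\omega<1-\eta$. Let $a$ be the largest number of the form $1+k\eta$ such that $a\omega\le1-\eta$. Then $a\in A$, and maximality gives $a\omega>1-2\eta$.

For small $d$ we have $d\le s/2$, so $s/2\le\sigma_j(\bar x)\le2s$. Hence $\tau:=\tau_{j,a}(\bar x)$ satisfies
$$c_1d^{1-\eta}\le\tau\le c_2d^{1-2\eta},$$
with positive constants independent of $z$. In particular, $\|z-\bar x\|=d\le\tau/10$ for small $d$. By (6), we also have $4\tau^{1+\theta}\le d/2$ for small $d$. Lemma 5.2 gives
$$G(z)\ge\tau d/4\ge(c_1/4)\,d^{2-\eta}.$$

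This proves (7). We have obtained a description with exponent $1/(2-\eta)>1/2$. □

## 6 Final remarks

By [4], unbounded computed multipliers signal a failure of the error bound condition. For semialgebraic feasible sets, our results tell whether that failure can be repaired. When (PR) and (BA) hold, appending finitely many redundant inequalities to any given description restores EB. When either fails, no description avoids worst-case multiplier growth like a power of the penalty parameter. Since (PR) and (BA) are first-order statements, the Tarski–Seidenberg theorem decides between these alternatives for polynomial constraints and a point with rational data.

The results have some limits. The constraints we construct have locally Lipschitz derivatives, but they need not be polynomial or twice differentiable, and we make no claim about the cost of evaluating them. The lower bounds on the multipliers concern the worst run allowed by Algorithm 1, as in [4, Theorem 3.3]; a particular subproblem solver may behave better. Reformulations with auxiliary variables or nonpolyhedral cone constraints are not covered.

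Finally, we characterized the two endpoints of the range of $\alpha^*$, but we computed intermediate values only in Example 3.1. We do not know a general geometric formula for $\alpha^*$, nor whether it is always rational or attained.
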